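# In-Context Universal Approximation and Composition with Almost Every Frozen Attention Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which frozen softmax Transformers can be programmed by a prompt at fixed context length. Hu, Chen, Lin, Su and Liu (2026) construct six- and eight-layer attention networks that approximate every Lipschitz map on $d\times n$ sequences when only the prompt changes. We show that the weights need not be constructed: almost every sufficiently large and wide attention network of depth at least two has this property, in the uniform norm. The context holds $n+1$ tokens. The prompt is an affine function of samples of the target and can have $O(\epsilon^{-dn})$ entries. This size is optimal among continuous prompt encodings, and depth two is optimal for $d\ge2$. Almost every such network also composes $m$ separately encoded subroutines in one pass. Two layers suffice for every $m$. Under a polynomial head budget, each subroutine adds one layer instead of multiplying the depth.

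## 1 Introduction

We study whether prompt-programmed computation is a property of special weights or of the attention architecture itself. Our two main results are (i) *in-context universal approximation for almost all weights*, at minimal depth and optimal prompt size, and (ii) *in-context composition for almost all weights*, with additive depth overhead.

Existing universality theorems for frozen Transformers fall into three groups, according to the freedom they use.

- **Constructed weights.** The model is built to interpret the prompt (Wang et al., 2023; Petrov et al., 2024; Hu et al., 2025; Nakada et al., 2025). Our starting point, Hu et al. (2026c), belongs here. It uses attention layers only and keeps the context length at $n$ or $n+1$.
- **Random weights and a growing context.** Hsu & Lai (2026) prompt one random attention layer to approximate functions of one query token. The number of prompt tokens grows as the error decreases. They leave sequence-to-sequence targets open.
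- **Random weights and an adjustable embedding.** The matrix applied to the data is chosen for each target (Zhong & Andreas, 2024; Liu, Andoni & Hsu, 2026).

We use none of these freedoms. We keep the architecture and input format of Hu et al. (2026c, Theorem 3.2), and we take every weight as given.

The difficulty is that a prompt only *adds* to the keys, queries and values of the first layer. The frozen weights contribute data–data terms to the scores and data terms to the values. These terms can be arbitrarily large, and the prompt cannot change their coefficients. We show that one blank token suppresses them, at a network size that does not depend on the weights.

**Contributions.** Put $N=dn$.

- **Generic In-Context Universality.** For every depth $K\ge2$, all weights outside a proper algebraic set are in-context universal (Theorem 3.1). At depth two, $O(\epsilon^{-(N-d)})$ heads and embedding dimension $O(\epsilon^{-N})$ suffice. Hu et al. (2026c) use $O(\epsilon^{-N})$ for both quantities at depth six, and $O(\epsilon^{-2N})$ at depth eight.
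- **Optimality.** One layer is never universal when $d\ge2$, and continuous prompts need $\Omega(\epsilon^{-N})$ entries (Theorem 3.2). For $K\ge n$, prompting a generic network attains the same error rate in the number of heads as choosing all weights continuously from the target (Corollary 3.2.1).
- **Generic In-Context Composition.** We reduce the depth of one-pass composition from $8m$ to $2$ (Theorem 4.1). With $O(\epsilon^{-\gamma})$ heads per layer, depth $\lceil N/\gamma\rceil+m+2$ suffices, and continuous prompts need depth $N/\gamma$ (Theorem 4.2).

**Organization.** Section 2 defines the model. Section 3 treats universality and Section 4 treats composition. Sections A–C contain discussion, related work and a comparison table. Sections D and E contain the proofs.

**Notations.** We write $[A;B]$ for vertical stacking, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_j$ for a standard basis vector. The columns of $X\in\mathbb R^{d\times n}$ are $x_1,\dots,x_n$. As in Hu et al. (2026c), $n\ge3$. We identify $\mathbb R^{d\times n}$ with $\mathbb R^N$ and use multi-index notation for monomials. Throughout, $0<\epsilon\le1$.

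## 2 Preliminaries

### 2.1 Attention Networks and Targets

Fix $b,L>0$ and $\mathcal C=[-b,b]^{d\times n}$. Let $\mathcal F_L$ be the set of maps $\mathcal C\to\mathcal C$ that are $L$-Lipschitz in $\|\cdot\|_\infty$, with the uniform topology. Put
$$\mathrm d_p(f_1,f_2)=\Big(\int_{\mathcal C}\|f_1(X)-f_2(X)\|_p^p\,dX\Big)^{1/p}.$$
Our upper bounds are uniform and our lower bounds are in $\mathrm d_1$. Both therefore hold, up to constants, in every $\mathrm d_p$.

**Definition 2.1** (Attention Network). Fix $\beta>0$, and let $\sigma$ be the column-wise softmax. A $K$-layer network is $T_\theta=\mathrm{Attn}^{(K)}\circ\dots\circ\mathrm{Attn}^{(1)}$, where
$$\mathrm{Attn}^{(k)}(Z)=\sum_{h=1}^{H_k}W_{\rm O}^{k,h}W_{\rm V}^{k,h}Z\,\sigma\big(\beta(W_{\rm K}^{k,h}Z)^\top W_{\rm Q}^{k,h}Z\big).$$
Layer $k$ has $H_k$ heads, key dimension $r_k\ge1$, value dimension $s_k$ and output dimension $D_k$, with $D_K=d$. For a prompt $P\in\mathbb R^{D_0\times(n+1)}$, set
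$$\bar X=[X,\,0],\qquad T_{\theta,P}(X)=T_\theta([\bar X;I_{n+1};P])_{:,1:n}.$$
These dimensions form the *shape*, and $\theta$ collects all weight matrices. We call the last token the *blank* and index it by $*$. Thus $x_*=0$.

### 2.2 Path Form and Nondegenerate Weights

Define $w_{K+1}=d$ and $\mathcal O_{K+1}=I_d$. For $k=K,\dots,1$, define
$$w_k=H_k(2r_k+w_{k+1}),\qquad \mathcal O_k=\big[\,W_{\rm K}^{k,h};\ \beta W_{\rm Q}^{k,h};\ \mathcal O_{k+1}W_{\rm O}^{k,h}W_{\rm V}^{k,h}\,\big]_{h=1}^{H_k},$$
with the heads stacked vertically. The matrix $\mathcal O_k$ has $w_k$ rows. For $Y=[\mathsf K_h;\mathsf Q_h;\mathsf V_h]_{h=1}^{H_k}$ with the same row blocks, put
$$\Lambda_k(Y)=\sum_h\mathsf V_h\,\sigma(\mathsf K_h^\top\mathsf Q_h).$$
The map $\Lambda_k$ has no weights. By definition, $\mathcal O_{k+1}\mathrm{Attn}^{(k)}(Z)=\Lambda_k(\mathcal O_kZ)$. Hence
$$T_\theta(Z)=\Lambda_K\circ\dots\circ\Lambda_1(\mathcal O_1Z).\tag{1}$$
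This is a form of the path expansion of attention (Elhage et al., 2021; Dong et al., 2021).

Split $\mathcal O_1=[E,\mathcal O_I,\mathcal O_P]$ according to the input blocks $\bar X$, $I_{n+1}$ and $P$. Let $a_h\in\mathbb R^d$ consist of the first $d$ entries of the first row of $W_{\rm K}^{1,h}$.

**Definition 2.2** (Wide Shapes and Nondegenerate Weights). A shape is *wide* if $D_{k-1}\ge w_k$ and $s_k\ge w_{k+1}$ for all $k$. Weights $\theta$ are *nondegenerate* if:

- **(N1)** $\mathcal O_P$ has full row rank.
- **(N2)** For every $q\ge1$ and every set $\mathcal H$ of $\binom{q+d}{d}$ first-layer heads, the matrix $(a_h^\alpha)_{h\in\mathcal H,\,|\alpha|\le q}$ is invertible.

**Lemma 2.1** (Genericity). *For a wide shape, the degenerate weights lie in the zero set of a nonzero polynomial. In particular, weights drawn from any distribution with a density are almost surely nondegenerate.*

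*Proof.* See Section E.1. □

In order estimates, we fix $K$ and keep the key dimensions below a constant $r$. Then
$$d\,H_1\cdots H_K\le w_1\le(2rK+d)\,H_1\cdots H_K.\tag{2}$$

## 3 In-Context Universal Approximation

This section shows that nondegeneracy is the only condition that in-context universality places on the weights.

### 3.1 Proof Strategy Overview

- **Step 1: Surrogate Circuit.** We approximate $f$ by a polynomial whose coefficients are linear in samples of $f$. A gated circuit evaluates this polynomial.
- **Step 2: Later Layers.** We realize the circuit by an auxiliary attention network. By (1), the frozen layers $2,\dots,K$ reproduce this network if they receive a suitable linear image of its input.
- **Step 3: First Layer.** The prompt makes every first-layer head attend almost entirely to the blank. This suppresses the frozen data values, while large prompt values amplify the remaining small attention weights. The blank's own query contains no data, so the blank collects exact features of $X$ in the limit. Each other token receives a position marker with an uncontrolled positive scale. Step 2 is designed to ignore this scale.

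### 3.2 Circuit Emulation with Generic Weights

A *register* is a vector whose first coordinate is $1$, so affine functions of a register are linear. An *exponential gate* is a map $u\mapsto e^{\ell(u)}Vu$. A *ReLU gate* is a map $u\mapsto\mathrm{ReLU}(\ell(u))\,v$. Here $\ell$ is a linear functional, $V$ a matrix and $v$ a vector.

**Definition 3.1** (Gated Circuit). Let $\mathcal Z$ be a compact set of registers, called *programs*. A gated circuit of degree $q\ge1$ and sizes $G_2,\dots,G_K$ is a map $\Psi=\Phi_K\circ\dots\circ\Phi_2\circ u_1:\mathcal C\times\mathcal Z\to\mathbb R^{d\times n}$ of the following form.

- The initial register is
$$u_1(X,z)=\sum_{|\alpha|\le q}x_1^\alpha\,M_{1,\alpha}z+\sum_{i=2}^n\sum_{|\alpha|\le1}x_i^\alpha\,M_{i,\alpha}z\tag{3}$$
for fixed matrices $M_{i,\alpha}$.
- On the compact set of its inputs, $\Phi_k$ is a uniform limit of sums of $G_k$ gates.
- For $k<K$, the stage $\Phi_k$ outputs registers. The last stage uses exponential gates only.

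We say that head counts *accommodate* the circuit if
$$H_1\ge\binom{q+d}{d}+(n-1)(d+1)+n,\qquad H_k\ge G_k+n+2\ \ (1<k<K),\qquad H_K\ge nG_K.$$

For a register $u$ and scales $\omega\in[1,\infty)^n$, define a state with $n+1$ columns:
$$S(u,\omega)=\begin{bmatrix}0&u\\ \mathbb 1_n^\top&1\\ \operatorname{diag}(\omega)&0\end{bmatrix}.$$
The blank holds the register, and token $j$ holds a marker of scale $\omega_j$.

**Lemma 3.1** (Scale-Insensitive Execution). *Suppose the head counts accommodate $\Psi$, and let $\delta>0$. There is an attention network $T^\circ$ with head counts $H_2,\dots,H_K$ and key dimension one such that*
$$\|T^\circ(S(u_1(X,z),\omega))_{:,1:n}-\Psi(X,z)\|_\infty\le\delta$$
*for all $X\in\mathcal C$, $z\in\mathcal Z$ and $\omega\in[1,\infty)^n$.*

*Proof.* See Section E.2. □

The next lemma loads this state through the frozen first layer.

**Lemma 3.2** (In-Context Circuit Emulation). *Suppose the head counts accommodate $\Psi$. For every nondegenerate $\theta$ and every $\delta>0$, there is a linear map $z\mapsto P(z)$ such that*
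$$\|T_{\theta,P(z)}(X)-\Psi(X,z)\|_\infty\le\delta\qquad\text{for all }X\in\mathcal C,\ z\in\mathcal Z.$$

*Proof.* See Section E.3. □

Neither $\delta$ nor the magnitude of $\theta$ affects the required shape. This gives our main theorem.

**Theorem 3.1** (In-Context Universality for Almost All Weights). *There is a constant $C=C(d,n,b,L)$ with the following property. Let $K\ge2$, and let $\eta_1,\dots,\eta_K\ge0$ satisfy*
$$\eta_1+\dots+\eta_K=N,\qquad\eta_1\le d.$$
*Take any wide shape with $H_k\ge C\epsilon^{-\eta_k}$ for all $k$. For every nondegenerate $\theta$, and hence for almost every $\theta$, each $f\in\mathcal F_L$ has a prompt $P_f$ with*
$$\sup_{X\in\mathcal C}\|T_{\theta,P_f}(X)-f(X)\|_\infty\le\epsilon.$$
*For fixed $\theta$, the prompt is an affine function of the values of $f$ on a grid of $O(\epsilon^{-N})$ points.*

*Proof.* See Section E.4. □

By (2), the smallest such shapes have prompt height and all embedding dimensions $O(\epsilon^{-N})$. Three choices are of interest.

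- $K=2$ and $\eta=(d,N-d)$ give two layers with $O(\epsilon^{-(N-d)})$ heads.
- $\eta_1=0$ and equal remaining exponents give $O(\epsilon^{-N/(K-1)})$ heads at any depth.
- For $K\ge n$, equal exponents give $O(\epsilon^{-N/K})$ heads.

### 3.3 Optimality

**Theorem 3.2** (Lower Bounds on Depth and Size). *There is $c=c(d,n,b,L)>0$ such that the following hold.*

*(a) If $d\ge2$, some $f\in\mathcal F_L$ satisfies $\mathrm d_1(T_{\theta,P},f)\ge c$ for every one-layer network, of any shape, and every prompt.*

*(b) Fix any shape. Suppose $f\mapsto(\theta_f,P_f)$ is continuous and $\mathrm d_1(T_{\theta_f,P_f},f)\le\epsilon$ on $\mathcal F_L$. Then $w_1\ge c\epsilon^{-N}$. If $\theta_f$ does not depend on $f$, then also $D_0\ge c\epsilon^{-N}$.*

*Proof.* See Section E.5. □

Our prompts are continuous in $f$, as are those of Hu et al. (2026c, Theorem 3.1). By (2), part (b) shows that the sum of the exponents $\eta_k$ cannot be lowered for such prompts.

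**Corollary 3.2.1** (Prompting Matches Weight Selection). *Fix $K\ge n$, and consider wide shapes with $H$ heads per layer and bounded key dimension. For almost every $\theta$, the best worst-case error on $\mathcal F_L$ over continuous prompt encodings is $\Theta(H^{-K/N})$ as $H\to\infty$. The constants do not depend on $\theta$. The order is the same if all weights may also depend continuously on $f$.*

*Proof.* Apply Theorem 3.1 with $\eta_k=N/K$, and Theorem 3.2(b) with (2). □

## 4 In-Context Function Composition

We now ask the frozen network to assemble subroutines. Split the prompt rows into $m$ blocks. Call a shape *$m$-wide* if it is wide and each block has at least $w_1$ rows.

We say that $\theta$ *composes $m$ subroutines to accuracy $\epsilon$* if there are continuous maps $f\mapsto P_f^{(i)}$, for $i=1,\dots,m$, such that
$$\sup_{X\in\mathcal C}\big\|T_{\theta,[P^{(1)}_{f_1};\dots;P^{(m)}_{f_m}]}(X)-f_m\circ\dots\circ f_1(X)\big\|_\infty\le\epsilon$$
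for all $f_1,\dots,f_m\in\mathcal F_L$. As in Hu et al. (2026c, Theorem 4.1), each block is written without knowledge of the other subroutines.

### 4.1 Two-Layer Composition

**Theorem 4.1** (Composition at Minimal Depth). *For every $m$ and $\epsilon$ there is $H$ with the following property. For every $m$-wide two-layer shape with $H_1\ge n(d+2)$ and $H_2\ge H$, almost every $\theta$ composes $m$ subroutines to accuracy $\epsilon$.*

*Proof.* See Section E.6. □

This theorem gives no useful bound on $H$. The next one does.

### 4.2 Pipelined Composition

Running the subroutines one after another multiplies the depth of one evaluation by $m$. We overlap them instead. The leading digits of a Lipschitz function's output depend only on the leading digits of its input. So $f_{i+1}$ can start one layer after $f_i$.

**Theorem 4.2** (One Layer per Subroutine). *Let $K\ge m+3$. There is $C=C(d,n,b,L,m,K)$ with the following property. For every $m$-wide $K$-layer shape with*
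$$H_1\ge n(d+2),\qquad H_k\ge C\epsilon^{-N/(K-m-2)}\quad(k\ge2),$$
*almost every $\theta$ composes $m$ subroutines to accuracy $\epsilon$.*

*Conversely, any network that composes $m$ subroutines to accuracy $\epsilon$ has $w_1\ge c\epsilon^{-N}$, where $c=c(d,n,b,L,m)>0$.*

*Proof.* See Section E.7. □

Suppose each layer has $O(\epsilon^{-\gamma})$ heads of bounded key dimension. As $\epsilon\to0$, the least sufficient depth then lies between $N/\gamma$ and $\lceil N/\gamma\rceil+m+2$.

**Comparison with Existing Works.** Hu et al. (2026c) stack $m$ eight-layer emulators. Their head bound for one emulator at accuracy $\epsilon$ is $O(\epsilon^{-2N})$. At the same total depth $8m$, Theorem 4.2 uses $O(\epsilon^{-N/(7m-2)})$ heads and holds for almost all weights.

## Impact Statement

This is a theoretical study of expressivity. It makes no claim that the prompts can be found by training or written in natural language.

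# Appendix

## A Conclusion and Discussion

In wide attention networks, in-context universality and composition follow from rank conditions that almost all weights satisfy. Constructing the weights cannot lower the depth below two when $d\ge2$. Nor can it lower the order of the size of a continuous prompt.

The results have three limits.

1. **Architecture.** Like the emulators of Hu et al. (2026c), our networks have no residual connections, feed-forward blocks, normalization or masks. We use one blank token, as their Theorem 3.2 does. Their Theorem 3.1 uses none.
2. **Precision.** The prompt depends on the realized weights and may have very large entries. We work in exact real arithmetic.
3. **Lower bounds.** The size bounds assume continuous encodings. We do not determine the optimal head count for equal-sized layers when $K<n$, or whether the additive $m$ in Theorem 4.2 is necessary.

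## B Related Work

**Prompt-Programmed Emulation.** Hu et al. (2026b) emulate prompt-specified attention with fixed weights. Hu et al. (2026c) derive universality and composition from such emulation. We follow their plan of first choosing a surrogate and then emulating it. Our surrogates differ, and our emulator is given rather than built.

**Random Frozen Networks.** Hsu & Lai (2026) solve linear systems for a prompt under a generic rank condition. They use one token per support point of a kernel estimator, whereas our context length is fixed.

Zhong & Andreas (2024) train only the embeddings of random Transformers. Liu, Andoni & Hsu (2026) prove that fixed Transformers, including random ones, simulate others through a target-dependent input embedding. Our use of (1) for layers $2,\dots,K$ is a version of that idea. What we add is the replacement of the adjustable embedding by a prompt passing through a frozen layer, with sizes of optimal order. Williams et al. (2025) prove a related universality result for random networks with learned biases.

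**Approximation with Target-Dependent Weights.** Hu et al. (2026a) and Liu et al. (2025) obtain universality with one or two attention layers and attached linear maps. Those maps act across tokens, so there is no conflict with Theorem 3.2(a). De Feo (2026) proves optimal Transformer rates under continuous parameter selection.

**Techniques.** Huben & Morris (2023) use an extra token to turn heads into neurons. Our blank acts as an attention sink in the sense of Xiao et al. (2024). Obtaining polynomials from finite differences of an activation is classical (Pinkus, 1999). Theorem 3.2(a) adapts the algebraic obstruction for ridge functions (Lin & Pinkus, 1993). Theorem 3.2(b) uses the method of DeVore et al. (1989). Theorem 4.2 borrows redundant digits and pipelining from computer arithmetic (Avizienis, 1961; Trivedi & Ercegovac, 1977).

## C Complexity Table

The entries are orders in $\epsilon$, with all other parameters fixed. For our results they refer to the smallest admissible shapes.

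| Result | Weights | Depth | Heads per layer | Embedding dimension |
|---|---|---|---|---|
| Hu et al. (2026c), Thm. 3.1 | constructed | $6$ | $\epsilon^{-N}$ | $\epsilon^{-N}$ |
| Hu et al. (2026c), Thm. 3.2 | constructed | $8$ | $\epsilon^{-2N}$ | $\epsilon^{-2N}$ |
| Theorem 3.1 | almost all | $2$ | $\epsilon^{-(N-d)}$ | $\epsilon^{-N}$ |
| Theorem 3.1 | almost all | $K\ge2$ | $\epsilon^{-N/(K-1)}$ | $\epsilon^{-N}$ |
| Theorem 3.1 | almost all | $K\ge n$ | $\epsilon^{-N/K}$ | $\epsilon^{-N}$ |
| Theorem 4.2 | almost all | $K\ge m+3$ | $\epsilon^{-N/(K-m-2)}$ | $\epsilon^{-N(K-1)/(K-m-2)}$ |

## D Supplementary Theoretical Backgrounds

The three lemmas below are standard. We prove them in the forms we need.

**Lemma D.1** (Positive Polynomial Approximation). *Let $g\ge2$, and let $\Gamma\subset\mathcal C$ be the uniform grid with $g$ points per axis. There are polynomials $\psi_v$, $v\in\Gamma$, of degree less than $g$ in each variable, such that on $\mathcal C$*
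$$\psi_v\ge0,\qquad\sum_v\psi_v=1,\qquad\sum_v\psi_v(X)\|v-X\|_\infty\le c_0/g,$$
*where $c_0=c_0(N,b)$.*

*Proof.* The Jackson kernel $k_g$ is an even, nonnegative trigonometric polynomial of degree less than $g$. It satisfies $\int_{-\pi}^\pi k_g=1$ and $\int_{-\pi}^\pi|t|k_g(t)\,dt\le c/g$ for an absolute constant $c$ (DeVore & Lorentz, 1993, Chapter 7).

Write $X=b\cos\varphi$ entrywise, and let $\xi$ have independent entries with density $k_g$. Let $\psi_v(X)$ be the probability that the grid point nearest to $b\cos(\varphi+\xi)$ is $v$.

This event is even in each coordinate of $\chi=\varphi+\xi$. We may therefore replace each density factor by $\frac12(k_g(\chi_e-\varphi_e)+k_g(\chi_e+\varphi_e))$. This is a polynomial of degree less than $g$ in $\cos\varphi_e$. Finally, the expected distance from the chosen grid point to $X$ is at most $b/(g-1)+bNc/g$. □

For a table $t\in\mathcal C^\Gamma$, put $\mathcal J_t=\sum_v\psi_vt_v$. Then $\mathcal J_t$ maps $\mathcal C$ into $\mathcal C$, and
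$$\sup_{X\in\mathcal C}\|\mathcal J_{f|_\Gamma}(X)-f(X)\|_\infty\le c_0L/g\qquad(f\in\mathcal F_L).\tag{4}$$

**Lemma D.2** (Polynomial Gates). *Let $y=(y_e)_e$ be linear in $u$, and let $I=\prod_e\{0,\dots,\mu_e-1\}$. On compact sets, any map $u\mapsto\sum_{\alpha\in I}y^\alpha V_\alpha u$ is a uniform limit of sums of $|I|$ exponential gates.*

*Proof.* Replace $y_e$ by $(\exp(\tau y_e)-1)/\tau$ and expand. Only the multipliers $\exp(\tau\langle\alpha,y\rangle)$ with $\alpha\in I$ occur. Collect terms and let $\tau\to0$. □

**Lemma D.3** (Continuous Encodings). *Let $A:\mathcal F_L\to\mathbb R^W$ be continuous, with $W\ge1$. Suppose $\hat f$ depends only on $A(f)$ and $\mathrm d_1(\hat f,f)\le\epsilon$ for all $f\in\mathcal F_L$. Then $W\ge c\epsilon^{-N}$, where $c=c(N,b,L)>0$.*

*Proof.* Let $G=\lceil(2W)^{1/N}\rceil$, $M=G^N$ and $L'=\min\{1,L\}$. Divide $\mathcal C$ into $M$ equal cubes with centers $v_i$. For $\xi\in[-1,1]^M$, let $f_\xi\in\mathcal F_L$ have first entry
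$$L'\sum_i\xi_i\,\mathrm{ReLU}(b/G-\|X-v_i\|_\infty)$$
and all other entries zero.

The $W$-skeleton of $[-1,1]^M$ is $(W-1)$-connected and is invariant under $\xi\mapsto-\xi$. Such a space admits no continuous odd map to the sphere $S^{W-1}$ (Matoušek, 2003, Proposition 5.3.2). Hence $A(f_\xi)=A(f_{-\xi})$ for some $\xi$ in the skeleton.

At least $M-W\ge M/2$ coordinates of this $\xi$ are $\pm1$. Each bump has integral $|\mathcal C|b/(MG(N+1))$. Therefore
$$2\epsilon\ge\mathrm d_1(f_\xi,f_{-\xi})\ge\frac{L'|\mathcal C|b}{G(N+1)}.$$
Since $G\le2(2W)^{1/N}$, the claim follows. □

## E Proofs of Main Text

### E.1 Proof of Lemma 2.1

The function $\det(\mathcal O_P\mathcal O_P^\top)$ is a polynomial in $\theta$. We exhibit weights at which it is nonzero.

In layer $k$, let the keys, the queries and the first $w_{k+1}$ value coordinates of the heads read consecutive disjoint blocks of input coordinates. Scale the query matrices by $1/\beta$. This uses $w_k\le D_{k-1}$ coordinates, which in the first layer we take among the prompt rows. Let each output matrix copy the $w_{k+1}$ value coordinates to the first $w_{k+1}$ output coordinates. Backward induction gives $\mathcal O_k=[I_{w_k},0]$ for $k\ge2$, and $\mathcal O_P=[I_{w_1},0]$.

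Condition (N2) involves finitely many determinants. Each is a nonzero polynomial in the $a_h$, because distinct monomials are linearly independent. The product of all these polynomials proves the lemma. □

### E.2 Proof of Lemma 3.1

Put $\rho(t)=e^t/(n+e^t)$. On the state $S(u,\omega)$, consider a head with scalar key $\ell(u)$ and value $Vu$ at the blank. Its keys and values at the other tokens are zero. If column $j$ has scalar query $\mathsf q_j$, its output is
$$\rho(\ell(u)\mathsf q_j)\,Vu.\tag{5}$$
The rows of $S$ allow any constant $\mathsf q_*$. They also allow $\mathsf q_j=\nu+\nu_j\omega_j$ for $j\le n$, with any constants $\nu,\nu_1,\dots,\nu_n$.

**Step 1: Layers $1<k<K$.** We approximate the map $S(u,\omega)\mapsto S(\Phi_k(u),\mathbb 1_n)$. As $B\to\infty$, uniformly for bounded $t$,
$$ne^B\rho(t-B)\to e^t,\qquad t\,\rho(Bt)\to\mathrm{ReLU}(t).$$
So it suffices to treat $\Phi_k(u)=\sum_{h\le G_k}\rho(\ell_h(u))V_hu$. We use four kinds of heads.

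- For each $h$, take (5) with $\ell=\ell_h$, $V=V_h$, $\mathsf q_*=1$ and all other queries zero. Together these heads write $\Phi_k(u)$ at the blank and $\frac1{n+1}\sum_hV_hu$ elsewhere.
- One head has $\ell=1$, $V=-\sum_hV_h$, $\mathsf q_*=-B$ and all other queries zero. It cancels the unwanted columns exactly. Its output at the blank tends to zero as $B\to\infty$.
- One head with zero scores copies the all-ones row.
- For each $j\le n$, one head has $\ell=1$, $\mathsf q_j=B(2\omega_j-1)$ and all other queries $-B$. Its value is the unit vector of the $j$-th marker row. Its factor in (5) tends to $1$ in column $j$ and to $0$ elsewhere.

These are $G_k+n+2$ heads. The convergence is uniform in $\omega\in[1,\infty)^n$.

**Step 2: The last layer.** Take an exponential gate and a column $j\le n$. Write the $j$-th column of the gate's output as $e^{\ell(u)}Vu$. Use key $\ell(u)-B$ and value $ne^BVu$. Set $\mathsf q_j=1$, and $\mathsf q_{j'}=1+\omega_{j'}$ for the other $j'\le n$.

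Column $j$ tends to $e^{\ell(u)}Vu$. Once $B>\max\ell$, the other data columns are $O(e^Be^{2(\ell(u)-B)})=O(e^{-B})$, uniformly in $\omega$. This uses $nG_K$ heads.

**Step 3: Stacking.** Choose the layers from last to first. A chosen layer $k\ge3$ is uniformly continuous on a closed neighborhood of its compact set of exact inputs. This gives a positive tolerance for the preceding layers. Only layer $2$ sees $\omega\ne\mathbb 1_n$, and its convergence is uniform in $\omega$. Give unused heads zero values. □

### E.3 Proof of Lemma 3.2

**Step 1: Reduce to the first layer.** Take $T^\circ$ from Lemma 3.1 with tolerance $\delta/3$. Pad its keys and queries with zeros to dimensions $r_2,\dots,r_K$. Let $F=\Lambda_K\circ\dots\circ\Lambda_2$. Identity (1), applied to $T^\circ$, gives a matrix $\mathcal O^\circ$ with $w_2$ rows such that $T^\circ(S)=F(\mathcal O^\circ S)$. Applied to $\theta$, it gives
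$$T_{\theta,P}(X)=F\big(\Lambda_1(E\bar X+P')\big)_{:,1:n},\qquad P'=\mathcal O_I+\mathcal O_PP.$$

By (N1), $\mathcal O_P$ has a right inverse $\mathcal O_P^+$. We may therefore choose $P'$ freely and set $P=\mathcal O_P^+(P'-\mathcal O_I)$. It remains to make $\Lambda_1(E\bar X+P')$ close to
$$\mathcal O^\circ S(u_1(X,z),\omega)=\tilde u(X,z)\,e_*^\top+v_0\mathbb 1_{n+1}^\top+\sum_{j=1}^n\omega_jv_je_j^\top\tag{6}$$
for some $\omega=\omega(X)\in[1,\infty)^n$. Here $v_0,\dots,v_n$ are fixed vectors, and $\tilde u$ has the form (3).

**Step 2: Write the scores.** In the key and query blocks of $P'$, use only the first row of each head. Let the key entries be $\mathsf k$ at all data tokens and $0$ at the blank. Let the query entries be $\mathsf q_j$. In column $j$ of head $h$, the blank then has score $0$. A data token $i$ has score
$$(a_h\cdot x_i+\mathsf k)(a'_h\cdot x_j+\mathsf q_j)+x_i^\top A_hx_j,\tag{7}$$
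where $a'_h$ and $A_h$ are determined by $\theta$.

The value of token $i$ is a freely chosen prompt vector plus a fixed linear function of $x_i$. We call the latter the *frozen value*. It is bounded on $\mathcal C$ and vanishes at the blank. The implied constants below may depend on $\theta$ and $T^\circ$.

**Step 3: Create the markers.** Assign one head to each $j\le n$. For a large $\kappa$, set $\mathsf k=-\kappa$ and $\mathsf q_j=\kappa$, and set all other queries to $2\kappa$. By (7), each data token has attention weight $e^{-\kappa^2+O(\kappa)}$ in column $j$. In the other columns its weight is $e^{-2\kappa^2+O(\kappa)}$.

Let $\phi_j(X)$ be the weight of token $1$ in column $j$. Give token $1$ the prompt value $v_j/\min_{\mathcal C}\phi_j$, and give the other tokens prompt value zero. The head outputs $\omega_j(X)v_je_j^\top$ with error at most $e^{-\kappa^2+O(\kappa)}$, where
$$\omega_j(X)=\frac{\phi_j(X)}{\min_{\mathcal C}\phi_j}\in[1,e^{O(\kappa)}].$$
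In one of these heads, also add $v_0$ to the value of every token. This adds exactly $v_0\mathbb 1_{n+1}^\top$ to the output.

The scales $\omega_j$ grow with $\kappa$, so we must bound the sensitivity of $F$. Softmax is globally Lipschitz and its outputs are probability vectors. Hence each $\Lambda_k$ grows at most linearly and is $O((1+R)^2)$-Lipschitz on the ball of radius $R$. The Lipschitz constant of $F$ on that ball is therefore polynomial in $R$.

It follows that $F$ is $e^{O(\kappa)}$-Lipschitz on a ball containing all points within distance one of the states (6). Fix $\kappa$ so large that the marker error is below $1/2$ and changes $F$ by at most $\delta/3$.

**Step 4: Create the features.** Fix another head $h$, a data token $i$, a number $\tau>0$ and a vector $v$. Set $\mathsf k=-B/\tau$ and $\mathsf q_*=\tau$. For $j\le n$, choose a constant $\mathsf q_j$ with $a'_h\cdot x_j+\mathsf q_j\ge2\tau$ on $\mathcal C$. Give token $i$ the prompt value $e^Bv$, and give the other tokens prompt value zero.

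Since $x_*=0$, each data token $i'$ has score exactly $\tau a_h\cdot x_{i'}-B$ in the blank's column. In the other columns, its score is at most $-2B+O(1)$ for large $B$. As $B\to\infty$, the contribution of the frozen values vanishes, and the output converges to
$$e^{\tau a_h\cdot x_i}\,v\,e_*^\top.\tag{8}$$
The convergence is uniform in $X\in\mathcal C$ and in bounded $v$. Taking $v=0$ silences each unused head.

Put $q_1=q$ and $q_i=1$ for $i\ge2$. Assign disjoint sets $\mathcal H_i$ of $\binom{q_i+d}{d}$ heads to the tokens $i$. By (N2), for $|\alpha|\le q_i$ there are numbers $c_{\alpha,h}$ with
$$\sum_{h\in\mathcal H_i}c_{\alpha,h}a_h^{\alpha'}=\alpha!\,\mathbb 1_{\{\alpha'=\alpha\}}\qquad(|\alpha'|\le q_i).$$
Taylor expansion gives
$$\tau^{-|\alpha|}\sum_{h\in\mathcal H_i}c_{\alpha,h}e^{\tau a_h\cdot x_i}=x_i^\alpha+O(\tau).$$
Thus $\tilde u(X,z)e_*^\top$ is a uniform limit of sums of terms (8), one per head, with each $v$ linear in $z$. Choose $\tau$ small and then $B$ large, so that the feature error is below $1/2$ and changes $F$ by at most $\delta/3$.

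**Step 5: Conclude.** The three errors sum to at most $\delta$. Every entry of $P'$ is constant or linear in $z$. Since the first coordinate of $z$ is $1$, the map $z\mapsto P(z)$ is linear. □

### E.4 Proof of Theorem 3.1

Let $g=\max\{2,\lceil2c_0L/\epsilon\rceil\}$. The programs are $z=(1,t)$ with $t\in\mathcal C^\Gamma$. We construct a gated circuit for $\Psi(X,z)=\mathcal J_t(X)$.

**Step 1: Split the exponents into digits.** Index the entries of $X$ by $e=1,\dots,N$. For entries of $x_1$, put $\mu_{e,1}=\mu:=\lceil g^{\eta_1/d}\rceil$ and $\vartheta_e=1-\eta_1/d$. For the other entries, put $\mu_{e,1}=1$ and $\vartheta_e=1$. Then $\sum_e\vartheta_e=N-\eta_1>0$. For $k\ge2$, put
$$\mu_{e,k}=\big\lceil g^{\vartheta_e\eta_k/(N-\eta_1)}\big\rceil.$$
Let $I_k=\prod_e\{0,\dots,\mu_{e,k}-1\}$. We have
$$\prod_{k=1}^K\mu_{e,k}\ge g,\qquad|I_k|\le2^Ng^{\eta_k}.$$

Define $y_1=X$ and $y_{k+1,e}=y_{k,e}^{\mu_{e,k}}$. Expand each exponent of the $e$-th variable in the mixed radix $(\mu_{e,1},\dots,\mu_{e,K})$. This gives
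$$\mathcal J_t(X)=\sum_{\alpha_1\in I_1,\dots,\alpha_K\in I_K}y_1^{\alpha_1}\cdots y_K^{\alpha_K}\,U_0[\alpha_1,\dots,\alpha_K],$$
where the coefficients $U_0[\cdot]\in\mathbb R^{d\times n}$ are linear in $t$.

**Step 2: Contract one digit per layer.** Define
$$U_k[\alpha_{k+1},\dots,\alpha_K]=\sum_{\alpha\in I_k}y_k^\alpha\,U_{k-1}[\alpha,\alpha_{k+1},\dots,\alpha_K].$$
Then $U_K=\mathcal J_t(X)$. For $k<K$, use the register $u_k=(1,y_{k+1},U_k)$.

The register $u_1$ has the form (3) with $q=d\mu$, and $\binom{q+d}{d}\le(q+1)^d\le(3d)^dg^{\eta_1}$.

For $k\ge2$, Lemma D.2 computes $U_k$ from $u_{k-1}$ with $|I_k|$ exponential gates. It computes each $y_{k+1,e}$ with $\mu_{e,k}+1$ gates. One more gate keeps the constant. Thus $G_k\le(2N+2)2^Ng^{\eta_k}$.

**Step 3: Emulate.** Since $g=O(1/\epsilon)$ and $\eta_k\le N$, the head counts accommodate this circuit for a suitable $C(d,n,b,L)$. Apply Lemma 3.2 with $\delta=\epsilon/2$, and set $P_f=P((1,f|_\Gamma))$. By (4), the total error is at most $\epsilon$. Lemma 2.1 gives the statement for almost every $\theta$. □

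### E.5 Proof of Theorem 3.2

**(a)** Consider the output entry in row $1$ and column $3$. Fix all entries of $X$ except $\xi_1=(X_{11},X_{21})$ and $\xi_2=(X_{12},X_{22})$. The query of token $3$ is then fixed.

In each head, the scores of tokens $1$ and $2$ are $a\cdot\xi_1$ and $a\cdot\xi_2$ plus constants, with the same $a\in\mathbb R^2$. All other scores are constant, and all values are affine. The output entry $T$ is therefore a finite sum of terms $\ell\psi$. Here $\ell$ is affine, and $\psi=\phi(a\cdot\xi_1,a\cdot\xi_2)$ with $\phi$ smooth.

Let
$$\Omega=\partial_{X_{11}}\partial_{X_{22}}-\partial_{X_{21}}\partial_{X_{12}}.$$
The chain rule gives $\Omega\psi=0$. Hence $\Omega(\ell\psi)=\mathcal D\psi$ for a first-order operator $\mathcal D$ with constant coefficients. It follows that $\Omega^2(\ell\psi)=\mathcal D\Omega\psi=0$, and so $\Omega^2T=0$.

Let $f$ have $(1,3)$ entry $f_{13}=c_1X_{11}^2X_{22}^2$, where $c_1=\min\{1,L/4\}/b^3$. Let its other entries vanish. Then $f\in\mathcal F_L$ and $\Omega^2f_{13}=4c_1$.

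Fix $\chi\in C_c^\infty((-b,b)^4)$ with $\int\chi=1$. Integration by parts gives
$$4c_1=\int(f_{13}-T)\,\Omega^2\chi\le\sup|\Omega^2\chi|\int_{[-b,b]^4}|f_{13}-T|.$$
Integrating over the remaining entries of $X$ proves (a).

**(b)** By (1), the map $T_{\theta_f,P_f}$ is determined by the pair $(E,\ \mathcal O_I+\mathcal O_PP_f)$. This pair has $w_1(d+n+1)$ entries and is continuous in $f$. Lemma D.3 gives the first bound. If $\theta$ is fixed, apply the same lemma to the $D_0(n+1)$ entries of $P_f$. □

### E.6 Proof of Theorem 4.1

**Step 1: Make the prompts modular.** Split $\mathcal O_P=[\mathcal O_{P,1},\dots,\mathcal O_{P,m}]$ according to the prompt blocks. For an $m$-wide shape, the proof of Lemma 2.1 applies to each block. So almost every $\theta$ is nondegenerate and has every $\mathcal O_{P,i}$ of full row rank.

Suppose a circuit has programs $z=(1,z_1,\dots,z_m)$. The prompt from Lemma 3.2 can be written as $P(z)=\sum_iQ_i(z_i)$, with each $Q_i$ affine. Put
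$$P^{(i)}=\mathcal O_{P,i}^+\,\mathcal O_P\,Q_i(z_i).$$
Then $\mathcal O_P[P^{(1)};\dots;P^{(m)}]=\mathcal O_PP(z)$. By (1), the two prompts induce the same map.

It therefore suffices to approximate $f_m\circ\dots\circ f_1$ within $\epsilon/2$ by a circuit in which $z_i$ depends continuously on $f_i$ alone.

**Step 2: Build the circuit.** Take $z_i=f_i|_\Gamma$. By (4) and induction, $\mathcal J_{z_m}\circ\dots\circ\mathcal J_{z_1}$ is within $(c_0L/g)\sum_{i=0}^{m-1}L^i$ of the target. Choose $g$ to make this at most $\epsilon/4$.

Use the initial register $u=(1,X,z_1,\dots,z_m)$. It has degree $q=1$ and requires $n(d+2)$ first-layer heads. The composed polynomial is continuous on the compact set of these registers. The functions $e^{\ell(u)}$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, a finite sum of exponential gates approximates the composed polynomial within $\epsilon/4$. This sum does not depend on $\theta$, so neither does $H$. □

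### E.7 Proof of Theorem 4.2

By Step 1 of Section E.6, the upper bound only requires a suitable circuit. Put
$$J=K-m-2,\qquad\Delta_0=1,\qquad\Delta_i=L\Delta_{i-1}+1,\qquad\Delta=\max\{b,\Delta_0,\dots,\Delta_{m-1}\},$$
$$\lambda=\max\{2,\lceil(2L\Delta/\epsilon)^{1/J}\rceil\},\qquad R=\lceil2(\lambda+1)\Delta\rceil+1,\qquad\mathcal A=(\mathbb Z/R\mathbb Z)^N.$$
Then $R=O(\lambda)$ and $|\mathcal A|=O(\lambda^N)=O(\epsilon^{-N/J})$.

**Step 1: Define redundant digits.** Call $a\in\mathcal A$ a *$(t,i)$-digit* of $x\in\mathcal C$ if it has a representative $c\in\mathbb Z^N$ with $\|c-\lambda^tx\|_\infty\le\Delta_i$.

Given $\mathbf a=(a_1,\dots,a_t)\in\mathcal A^t$, put $c_0=0$. Let $c_s$ be the representative of $a_s$ in $\lambda c_{s-1}+[-R/2,R/2)^N$. Let $\operatorname{dec}(\mathbf a)$ be $\lambda^{-t}c_t$, clipped entrywise to $\mathcal C$.

Suppose $i<m$ and each $a_s$ is an $(s,i)$-digit of $x$. We claim that
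$$\|\operatorname{dec}(\mathbf a)-x\|_\infty\le\Delta_i\lambda^{-t}.\tag{9}$$
Assume $\|c_{s-1}-\lambda^{s-1}x\|_\infty\le\Delta$, which holds for $s=1$. The representative of $a_s$ within $\Delta_i$ of $\lambda^sx$ then lies within $(\lambda+1)\Delta<R/2$ of $\lambda c_{s-1}$. So it equals $c_s$. Induction proves (9), because clipping does not increase the distance to $x$.

In particular, *every* combination of valid digits decodes correctly. This allows us to use probability vectors as digits.

**Step 2: Encode the subroutines.** For $x\in\mathcal C$ and $a\in\mathcal A$, define
$$h_t(x)[a]=\prod_{e=1}^N\mathrm{ReLU}\big(1-\operatorname{dist}(\lambda^tx_e-a_e,\,R\mathbb Z)\big).\tag{10}$$
The hat functions centered at the integers sum to one. Hence $h_t(x)$ is a probability vector on $\mathcal A$. It is continuous in $x$ and supported on $(t,0)$-digits of $x$.

The program of $f$ consists of the tensors
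$$\big(h_t(f(\operatorname{dec}\mathbf a))\big)_{\mathbf a\in\mathcal A^t}\quad(1\le t\le J),\qquad\big(f(\operatorname{dec}\mathbf a)\big)_{\mathbf a\in\mathcal A^J}.$$
It lies in a fixed compact cube and is continuous in $f$.

**Step 3: Compose the digits.** Let $x^0=X$ and $x^i=f_i(x^{i-1})$. Define $\pi_t^0=h_t(X)$. For $1\le i<m$, define
$$\pi_t^i=\sum_{\mathbf a\in\mathcal A^t}\Big(\prod_{s\le t}\pi_s^{i-1}[a_s]\Big)h_t(f_i(\operatorname{dec}\mathbf a)).$$
The output is
$$\Psi=\sum_{\mathbf a\in\mathcal A^J}\Big(\prod_{s\le J}\pi_s^{m-1}[a_s]\Big)f_m(\operatorname{dec}\mathbf a).$$

We show by induction on $i$ that $\pi_t^i$ is a probability vector supported on $(t,i)$-digits of $x^i$. For every term with nonzero weight, (9) gives
$$\lambda^t\|f_i(\operatorname{dec}\mathbf a)-x^i\|_\infty\le L\Delta_{i-1}.$$
Each residue in the support of that term therefore has a representative within $L\Delta_{i-1}+1=\Delta_i$ of $\lambda^tx^i$. The weights sum to one, which completes the induction.

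Applying (9) once more gives $\|\Psi-x^m\|_\infty\le L\Delta\lambda^{-J}\le\epsilon/2$.

**Step 4: Compute the input digits.** Start from the register $(1,X,z_1,\dots,z_m)$. Each stage before the last keeps the old register, using one gate, and appends new entries.

Write $\langle\zeta\rangle=\operatorname{dist}(\zeta,\mathbb Z)$. For every entry $e$, level $t\le J$ and $a\in\{0,\dots,R-1\}$, put $\zeta=(X_e-a\lambda^{-t})/R\in[-2,2]$. The corresponding factor in (10) is $\mathrm{ReLU}(1-R\langle\lambda^t\zeta\rangle)$.

Since $\lambda$ is an integer, $\langle\lambda\zeta\rangle=\langle\lambda\langle\zeta\rangle\rangle$. We thus obtain the factor by applying $\zeta\mapsto\langle\lambda\zeta\rangle$ a total of $t-1$ times, and then applying $\zeta\mapsto\mathrm{ReLU}(1-R\langle\lambda\zeta\rangle)$.

Both maps are continuous and piecewise linear, with $O(\lambda)$ breakpoints on $[-2,2]$. Each therefore costs $O(\lambda)$ gates. There are $NJR=O(\lambda)$ such computations, so each stage spends $O(\lambda^2)=O(\lambda^N)$ gates on them.

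The factors of level $t$ are available after stage $\Phi_{t+1}$. By Lemma D.2, stage $\Phi_{t+2}$ forms their products $\pi_t^0$ with $2^N|\mathcal A|$ gates.

**Step 5: Pipeline the subroutines.** For $1\le i\le m$ and $1\le t\le J$, stage $\Phi_{t+2+i}$ contracts the index $a_t$ against $\pi_t^{i-1}$, in every tensor of $f_i$ that has this index.

By induction, the preceding stage has produced $\pi_t^{i-1}$, and the indices $a_1,\dots,a_{t-1}$ have already been contracted. The operation has the form
$$u\mapsto\sum_{a\in\mathcal A}\pi_t^{i-1}[a]\,V_au,$$
where each $\pi_t^{i-1}[a]$ is a coordinate of $u$. By Lemma D.2 it costs $2|\mathcal A|$ exponential gates. For $i<m$, it completes $\pi_t^i$. For $i=m$ and $t=J$, it completes $\Psi$.

The last stage is therefore $\Phi_{J+2+m}=\Phi_K$, and it uses exponential gates only. Every stage has size $O(\epsilon^{-N/J})$, and the degree is $q=1$. Lemma 3.2 with $\delta=\epsilon/2$ proves the upper bound.

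**Step 6: Prove the converse.** Let $L'=\min\{1,L\}$, and fix $f_2=\dots=f_m=L'\cdot\mathrm{id}$. After division by $(L')^{m-1}$, the output approximates every $f_1\in\mathcal F_L$ uniformly within $\epsilon/(L')^{m-1}$. By (1), this output depends on $f_1$ only through the $w_1(n+1)$ entries of $\mathcal O_PP$. These entries are continuous in $f_1$. Lemma D.3 gives $w_1\ge c\epsilon^{-N}$. □
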